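# Saturated Controls on Curved Constraint Sets: Adaptive Rates and Gaussian Limits for Constrained Smoothing Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the statistical accuracy of control constrained smoothing splines when the true control saturates its constraint. The system is linear, fully actuated and of order $m$, with at least two inputs. The control set is a smooth convex body of positive curvature, the design is equally spaced, and the penalty is zero or small. If the true control stays on the boundary and is piecewise $s$-Hölder, $0<s\le m$, the spline attains the minimax squared error rate $n^{-2(m+s)/(2m+2s+1)}$ without knowledge of $s$ or of the switching times. We then consider a $C^m$ saturated arc that terminates at the ends of the horizon or at jumps into the interior of the control set. There the rescaled costate converges to the solution of a deterministic convex problem. This yields the exact constant in the rate $n^{-4m/(4m+1)}$, Gaussian limits for the fitted trajectory and control, and pointwise confidence regions for the control that need no bandwidth.**

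## I. Introduction

A smoothing spline balances fidelity to noisy data against the size of a derivative of the fitted curve. When this derivative is regarded as the input of a linear system, the spline solves an optimal control problem. This is the basis of control theoretic splines [2], whose statistical behavior without constraints is studied in [1]. Shen and Wang [17] imposed a convex constraint $u(t)\in\Omega$ on a scalar input and characterized the estimator by a nonsmooth two-point boundary value problem. Shen and Lebair [16] treated general linear dynamics and control constraints. The motivation in [17] is that a constraint should improve accuracy, and the boundary value problem is proposed as the starting point for a statistical theory.

How large can the improvement be? For functions with a bounded $m$-th derivative, the minimax squared error has order $n^{-2m/(2m+1)}$, and least squares attains it [9]. Results on shape restricted splines [6], [8], [11], and recent sup-norm results for least squares [12], [14], concern rates governed by the assumed smoothness or by a tuned parameter. Shape restricted least squares converges faster at piecewise constant or piecewise affine functions [4]. At a smooth function with positive second derivative, however, the convex fit gains nothing from further smoothness and has a nonstandard limit [3].

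We study a case suggested by the control formulation. Actuators are often driven at their limit, and time optimal controls always are. With one input, this confines the control to the endpoints of an interval. With several inputs, as for a thrust of bounded magnitude, the control moves along a curved surface and the problem remains nonparametric. Under assumptions **A.1**–**A.3** below, and for a zero or small penalty, we prove the following.

1. The spline adapts to the smoothness $s\in(0,m]$ of a saturated control, and to its switching times, with no logarithmic loss (Theorems 3.1 and 3.2).
2. On a saturated arc satisfying **A.4**, the spline behaves in the tangential directions like a linear smoothing spline with a time-varying penalty. The constraint generates this penalty, which solves an explicit convex problem. The exact asymptotic error and the pointwise limit laws follow (Theorem 4.1).
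3. On such an arc the fitted control is asymptotically normal and centered at the truth, even with no penalty. The costate supplies its standard error (Corollary 4.1).

For the double integrator, the squared error on such an arc has order $n^{-8/9}$. The worst case order is $n^{-4/5}$. An optimally tuned cubic smoothing spline has order $n^{-5/6}$ when the acceleration is nonzero at an endpoint [13].

The closest earlier result known to us is due to Wei, Fang and Wainwright [21]. They found the exponent $4m/(4m+1)$, with bounds up to constants, for least squares near certain extreme points of a Sobolev ellipsoid. Their constraint is one quadratic inequality with a scalar multiplier. Here there is a constraint at every time, and the multiplier is a random function that degenerates at the ends of the arc. Determining this function is the main task. Our upper bound adapts the source condition argument of regularization theory; see [10]. The Green's function analysis follows the equivalent kernel method [18], [20]. A similar separation between slowly varying tension and fast transverse fluctuations appears in the physics of inextensible filaments [5].

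Section II describes the model. Section III establishes the rates, and Section IV develops the limit theory.

## II. Problem Formulation

Fix $m\ge1$ and $d\ge2$. We observe
$$y_i=f(t_i)+\varepsilon_i\in\mathbb R^d,\qquad t_i=(i-\tfrac12)/n,\quad i=1,\dots,n,$$
where
$$f=Gx,\qquad \dot x=Ax+Bu,\qquad u(t)\in\Omega\subset\mathbb R^d. \tag{1}$$
The state lies in $\mathbb R^{md}$. The initial state and the measurable control $u$ are unknown. The following assumptions hold throughout.

**A.1** $GA^kB=0$ for $0\le k\le m-2$, and $GA^{m-1}B=\mathrm{Id}$.

**A.2** $\Omega$ is a compact convex body with $C^\infty$ boundary and positive principal curvatures.

**A.3** The $\varepsilon_i$ are i.i.d., with mean zero, covariance $\sigma^2\mathrm{Id}$, $\sigma>0$, and finite fourth moments.

Assumption **A.1** is the multi-input form of the relative degree condition in [17]. It makes $(f,\dots,f^{(m-1)})$ a system of state coordinates. Hence, for some constant matrices $A_k$,
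$$u=Lf,\qquad L=D^m+\sum_{k<m}A_kD^k,\qquad L^*=(-D)^m+\sum_{k<m}A_k^\top(-D)^k.$$

Let $\mathbf n(w)$ be the outer unit normal at $w\in\partial\Omega$, and let $S(q)=\max_{w\in\Omega}\langle q,w\rangle$. We use these standard consequences of **A.2** [15]. The function $S$ is smooth away from $0$, and $\nabla S(q)$ is the boundary point with normal $q/|q|$. For $|q|=1$, the matrix $\nabla^2S(q)$ annihilates $q$, and its other eigenvalues are the principal radii of curvature. Also, for some $c>0$,
$$\langle \mathbf n(w),w'-w\rangle\le-c|w'-w|^2,\qquad w\in\partial\Omega,\ w'\in\Omega. \tag{2}$$

For $\lambda=\lambda_n\ge0$, the constrained smoothing spline $\widehat f$ minimizes
$$\frac1n\sum_{i=1}^n|y_i-g(t_i)|^2+\lambda\int_0^1|Lg|^2dt \tag{3}$$
over $g\in H^m[0,1]$ with $Lg\in\Omega$ a.e. A minimizer exists because the admissible controls form a weakly compact set and the initial state is finite dimensional. All results apply to any measurable choice of minimizer. They cover $\lambda=0$, and also $\lambda=\alpha/n$ with the parameter $\alpha$ of [17] held fixed.

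*Example 2.1:* By the maximum principle [7], a time optimal control has the form $u=\nabla S(q)$, where $q\not\equiv0$ solves $L^*q=0$. Since $q$ is analytic, $u$ is saturated and piecewise smooth. When $\Omega$ is the unit ball, a normal nonsingular fuel optimal control equals $q/|q|$ where $|q|>1$ and vanishes where $|q|<1$. Its saturated arcs are separated by coasting arcs. For $L=D$, $\lambda=0$ and the unit ball, (3) is vector valued Lipschitz regression, and saturation means that $f$ has unit speed.

We write $\widehat u=L\widehat f$, $e=\widehat f-f$ and $v=\widehat u-u=Le$. Where $u\in\partial\Omega$, put $\nu=\mathbf n(u)$. The norm of $L_2[0,1]$ is $\|\cdot\|$. The space $H_0^m(I)$ consists of the functions in $H^m(I)$ whose derivatives of order less than $m$ vanish at both ends of $I$. Positive constants $c,C$ do not depend on $n$, which is always taken sufficiently large.

## III. Convergence Rates under Saturated Controls

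### A. Optimality conditions and basic estimates

Let $\mu_n=n^{-1}\sum_i\delta_{t_i}$ and $W(t)=n^{-1}\sum_{t_i\le t}\varepsilon_i$. Define the costate
$$p(t)=\frac1n\sum_{t_i>t}B^\top \exp\big(A^\top(t_i-t)\big)G^\top\big(y_i-\widehat f(t_i)\big). \tag{4}$$
The optimality conditions are obtained as in [17, Theorem 3.2]. Stationarity in the initial state makes the residuals orthogonal to every output with zero input. Thus $p$ vanishes near $0$ as well as near $1$, and variation of constants gives
$$\int\langle p,Lg\rangle\,dt=\int\langle g,dW\rangle-\int\langle g,e\rangle\,d\mu_n,\qquad g\in H^m[0,1]. \tag{5}$$
Variation of the control gives
$$\langle p(t)-\lambda\widehat u(t),\,w-\widehat u(t)\rangle\le0\qquad\text{for all }w\in\Omega. \tag{6}$$
We modify $\widehat u$ on a null set so that (6) holds at every $t$.

Three elementary estimates will be used repeatedly. For an interval $J\subset[0,1]$, put
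$$[g]_J^2=\int_J|g|^2+|J|^{2m}\int_J|Lg|^2,\qquad \xi_J=|J|^{-1/2}\sup_{J'\subset J}\Big|\int_{J'}dW\Big|,$$
where $J'$ ranges over subintervals. First, the Sobolev inequalities, scaled to $J$, give
$$\max_{k\le m}|J|^k\|g^{(k)}\|_{L_2(J)}+\max_{k<m}|J|^{k+1/2}\|g^{(k)}\|_{L_\infty(J)}\le C[g]_J. \tag{7}$$
Second, call a smooth function $\chi:[0,1]\to[0,1]$ a *cutoff* if its total variation is at most $4$. Summation by parts with (7), and Doob's inequality, give
$$\Big|\int_J\chi\langle g,dW\rangle\Big|\le C\xi_J[g]_J,\qquad \mathbb E\,\xi_J^4\le Cn^{-2}\ \text{ if }|J|\ge1/n. \tag{8}$$
Third, a function $g$ of bounded variation satisfies
$$\Big|\int_J g\,(d\mu_n-dt)\Big|\le \frac Cn\Big(\sup_J|g|+\operatorname{Var}_Jg\Big). \tag{9}$$

*Lemma 3.1:* Let $\chi$ be a cutoff, and write $[L,\chi]g=L(\chi g)-\chi Lg$. Then
$$\int\chi\big(|e|^2+\operatorname{dist}(u,\partial\Omega)|p|\big)
\le\int\chi\langle e,dW\rangle-\int\langle p,[L,\chi]e\rangle+C\lambda+\frac Cn(1+\|e\|^2). \tag{10}$$

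*Proof:* The ball of radius $\operatorname{dist}(u,\partial\Omega)$ about $u$ lies in $\Omega$. Hence (6) gives $\langle p,v\rangle\ge\operatorname{dist}(u,\partial\Omega)|p|-C\lambda$. Apply (5) with $g=\chi e$. Since $v$ is bounded, (7) gives $\|e\|_{H^1}\le C(1+\|e\|)$. By (9), replacing $d\mu_n$ by $dt$ costs at most the last term of (10). ■

### B. Adaptation to the smoothness of the control

Let $0<s\le m$ and $h=n^{-1/(2m+2s+1)}$. For $I=[a,b]$, put $\phi(t)=(t-a)^m(b-t)^m$. With $N=\lceil1/h\rceil$, let $\mathcal P_I$ be the partition of $I$ with nodes
$$a+\tfrac12|I|(j/N)^2,\qquad b-\tfrac12|I|(j/N)^2,\qquad 0\le j\le N.$$
Its $2N$ cells have length at least $c|I|h^2\ge1/n$.

*Lemma 3.2:* Suppose that $u(I)\subset\partial\Omega$, $\|u\|_{C^s(I)}\le M$ and $|I|\ge1/M$. Then
$$h^{2m}\int_I\phi|v|^2+\sum_{J\in\mathcal P_I}[e]_J^2\le C\big(\|e\|_{L_2(I)}^2+h^{2m+2s}\big). \tag{11}$$

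*Proof:* The function $\nu$ is bounded in $C^s(I)$. Extension and convolution with a kernel of sufficiently high order give a smooth $\nu_h$ with $|\nu-\nu_h|\le Ch^s$ and $|\nu_h^{(k)}|\le Ch^{s-m}$ for $k\le m$. Since $\phi\nu_h\in H_0^m(I)$, (2) yields
$$\begin{aligned}
c\int_I\phi|v|^2&\le-\int_I\phi\langle\nu-\nu_h,v\rangle-\int_I\langle L^*(\phi\nu_h),e\rangle\\
&\le Ch^s\Big(\int_I\phi|v|^2\Big)^{1/2}+Ch^{s-m}\|e\|_{L_2(I)}.
\end{aligned}$$
Young's inequality bounds the first term of (11). Every cell except the two end cells satisfies $|J|^{2m}\le Ch^{2m}\inf_J\phi$. On an end cell, $|J|^{2m}\int_J|v|^2\le Ch^{4m+2}$. Summation completes the proof. ■

Let $\mathcal F(s,M)$ be the set of outputs of (1) with the following property. The control takes its values in $\partial\Omega$, and $[0,1]$ splits into intervals of length at least $1/M$, on the interior of each of which $\|u\|_{C^s}\le M$.

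*Theorem 3.1:* For $0<s\le m$ and $M\ge1$,
$$\sup_{f\in\mathcal F(s,M)}\mathbb E\|\widehat f-f\|^2\le C\Big(n^{-\frac{2(m+s)}{2(m+s)+1}}+\lambda\Big).$$

*Proof:* Let $\Xi^2$ be the sum of $\xi_J^2$ over the cells of $\mathcal P_I$, for all intervals $I$ of the splitting. By (8), $(\mathbb E\,\Xi^4)^{1/2}\le C/(nh)=Ch^{2m+2s}$. By (8) and (11),
$$\Big|\int\langle e,dW\rangle\Big|\le C\,\Xi\,(\|e\|+h^{m+s}).$$
Lemma 3.1 with $\chi=1$ now gives $\|e\|^2\le C(\Xi^2+h^{2m+2s}+\lambda)$. ■

The next result shows that this rate is optimal.

*Theorem 3.2:* Suppose that the errors are Gaussian, $0<s\le m$, and $M$ is sufficiently large. Then every estimator $\widetilde f$ satisfies
$$\sup_{f\in\mathcal F(s,M)}\mathbb E\|\widetilde f-f\|^2\ge c\,n^{-\frac{2(m+s)}{2(m+s)+1}}.$$

*Proof:* Choose a smooth curve $\gamma$ in $\partial\Omega$ with $|\gamma'(0)|=1$, and a subspace of $C_c^\infty(0,1)$ of dimension $md+1$. For $\psi$ on its $L_2$ unit sphere and $0\le j<N$, put $w_j(t)=N^{-s}\psi(Nt-j)$. The map
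$$\psi\mapsto\int \exp(-At)B\big[\gamma(w_j(t))-\gamma(-w_j(t))\big]dt\in\mathbb R^{md}$$
is continuous and odd. By the Borsuk–Ulam theorem it has a zero, which we use to define $w_j$.

Let $g_j$ be the output with zero initial state and input $\gamma(w_j)-\gamma(-w_j)$. Its state returns to zero, so $g_j$ is supported in $[j/N,(j+1)/N]$. Also $|g_j|\le CN^{-m-s}$. Since $Lg_j=2w_j\gamma'(0)+O(|w_j|^3)$,
$$\|w_j\|^2\le\int\langle g_j,L^*(w_j\gamma'(0))\rangle\le CN^m\|g_j\|\,\|w_j\|.$$
Thus $\|g_j\|^2\ge cN^{-2m-2s-1}$.

For $\theta\in\{-1,1\}^N$, the controls $\gamma(\sum_j\theta_jw_j)$ are saturated and uniformly bounded in $C^s$. Give them the initial state zero. Changing $\theta_j$ changes the output by $\pm g_j$, and the corresponding Kullback–Leibler divergence is at most $CnN^{-2m-2s-1}\le C$. For such a hypercube with disjoint supports, Assouad's lemma [19] bounds the maximal risk below by $cN\min_j\|g_j\|^2$. ■

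## IV. Limit Theory on a Saturated Arc

### A. The limiting variational problem

We now fix $f$ and a nondegenerate interval $I=[a,b]\subset[0,1]$ satisfying the following condition.

**A.4** The restriction of $u$ to $I$ is $C^m$ and takes its values in $\partial\Omega$. For some $\delta_0>0$, we have $\operatorname{dist}(u(t),\partial\Omega)\ge\delta_0$ at almost every $t\in[0,1]\setminus I$ within distance $\delta_0$ of $I$.

The second requirement is void if $I=[0,1]$. It also holds on the thrust arcs of Example 2.1. Farther from $I$, the admissible control is arbitrary.

From now on, $h=n^{-1/(4m+1)}$. Define
$$c_m=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^{2m}}=\frac1{2m\sin(\pi/2m)},\qquad
\kappa(t)=\sigma^2c_m\operatorname{tr}\Big[\big(\nabla^2S(\nu(t))\big)^{\frac1{2m}}\Big].$$
For nonnegative scalar functions $\rho\in H^m_0(I)$, let
$$\Phi(\rho)=\int_I|L^*(\rho\nu)|^2dt+\int_I\kappa\,\rho^{-\frac1{2m}}dt\ \in(0,\infty]. \tag{12}$$

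*Theorem 4.1:* Assume **A.1**–**A.4** and $\lambda=o(h^{4m})$. Then $\Phi$ has a unique minimizer $\rho$. On $(a,b)$, this minimizer is positive and $\beta:=-L^*(\rho\nu)$ is continuous. Moreover:

(i) $\sup_I|h^{-2m}p-\rho\nu|\to0$ in probability.

(ii) In probability, and also in mean if $I=[0,1]$,
$$n^{\frac{4m}{4m+1}}\int_I|\widehat f-f|^2dt\ \longrightarrow\ \frac{4m-1}{4m+1}\,\Phi(\rho)=(4m-1)\int_I|\beta|^2dt.$$

(iii) For each $t_*\in(a,b)$, with $Q=\nabla^2S(\nu(t_*))/\rho(t_*)$,
$$\begin{aligned}
n^{\frac{2m}{4m+1}}\big(\widehat f(t_*)-f(t_*)\big)&\Rightarrow \mathcal N\Big(\beta(t_*),\ \frac{2m-1}{2m}\,\sigma^2c_m\,Q^{\frac1{2m}}\Big),\\
n^{\frac{m}{4m+1}}\big(\widehat u(t_*)-u(t_*)\big)&\Rightarrow \mathcal N\Big(0,\ \frac{\sigma^2c_m}{2m}\,Q^{1+\frac1{2m}}\Big).
\end{aligned}$$

Since $Q\nu(t_*)=0$, the normal component of the error is deterministic to first order. The limit in (ii) is positive even for $C^\infty$ controls, so Theorem 3.1 does not extend to $s>m$.

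*Corollary 4.1:* Under the same assumptions, with negative matrix powers taken on the range,
$$\frac{2mn}{\sigma^2c_m}\Big\langle \widehat u(t_*)-u(t_*),\ \big(\nabla^2S(p(t_*))\big)^{-1-\frac1{2m}}\big(\widehat u(t_*)-u(t_*)\big)\Big\rangle\Rightarrow\chi^2_{d-1}.$$

*Proof:* By (i) and homogeneity, $h^{2m}\nabla^2S(p(t_*))\to Q$ in probability. These matrices have rank $d-1$, so their negative powers converge as well. Apply (iii) and $nh^{4m+1}=1$. ■

The costate is computed from the residuals by (4). Thus, given $\sigma^2$ or a consistent estimate of it, the corollary provides an asymptotically exact confidence region for $u(t_*)$.

*Example 4.1:* Let $L=D$, let $\Omega$ be the unit ball, and let $f$ be a unit speed line on $I=[0,1]$. Then $\kappa=(d-1)\sigma^2/2$, and the Euler equation is $-\rho''=\frac\kappa4\rho^{-3/2}$. Its first integral is $(\rho')^2=\kappa(\rho^{-1/2}-\rho_{\max}^{-1/2})$, and the boundary conditions give $\rho_{\max}^{5/4}=2\sqrt\kappa/(3\pi)$. Integrating $(\rho')^2$, we obtain
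$$n^{4/5}\,\mathbb E\|\widehat f-f\|^2\to(3\pi/2)^{2/5}\big((d-1)\sigma^2/2\big)^{4/5}.$$

The rest of this section proves Theorem 4.1. We first extract a limit of the costate and linearize the optimality conditions wherever that limit is nonzero. The average of the quadratic term in the constraint then gives the Euler equation of $\Phi$.

### B. Reduction to deterministic noise sequences

The linearization will have coefficients that could, a priori, depend on the noise. We therefore argue with deterministic sequences of noise vectors.

Choose a $d\times(d-1)$ matrix $T\in C^m(I)$ whose columns form an orthonormal basis of $\nu^\perp$, and set $T=0$ outside $I$. For a symmetric positive definite matrix $K$ of size $d-1$, consider the operator
$$\mathcal A_K(X,Y)=\big(X^{(m)}-KY,\ X+(-1)^mY^{(m)}\big)$$
on the real line. Its Green's function $\Psi_K$ has Fourier transform
$$(K+\omega^{2m})^{-1}\begin{pmatrix}(-i\omega)^m&K\\-\mathrm{Id}&(i\omega)^m\end{pmatrix},$$
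where the first factor multiplies each block. This rational function is strictly proper and has no real poles. By the residue formula, $\Psi_K$ is smooth on each side of $0$, and $|\Psi_K(r)|+|\Psi_K'(r)|\le C\exp(-c|r|)$ there, locally uniformly in $K$. Functions with jumps are taken right continuous.

Let $\Gamma_K$ be the second block column of $\Psi_K$. The residue formula also shows that $\Gamma_K$ is continuous in $K$ for the norm $\int(1+|r|)|d\Gamma(r)|$. By Plancherel's theorem, the two diagonal blocks of $\int\Gamma_K\Gamma_K^\top$ are
$$\frac{2m-1}{2m}\,c_mK^{\frac1{2m}}\qquad\text{and}\qquad\frac{c_m}{2m}K^{-1+\frac1{2m}}. \tag{13}$$

For $t\in I$, define
$$Z_{n,t}(r)=h^{-2m-1}\int_t^{t+hr}T^\top dW,\qquad Z_n^*(t)=\sup_r\frac{|Z_{n,t}(r)|}{1+|r|},$$
$$\zeta_n^\Gamma(t)=\int\Gamma(-r)\,dZ_{n,t}(r)=\frac1{\sqrt{nh}}\sum_i\Gamma\Big(\frac{t-t_i}h\Big)T(t_i)^\top\varepsilon_i.$$
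Integration by parts gives
$$|\zeta^\Gamma_n(t)|\le CZ_n^*(t)\int(1+|r|)\,|d\Gamma(r)|. \tag{14}$$
Fix a nonzero $\vartheta\in C_c^\infty(\mathbb R)$. Let $\mathcal K$ be the countable family consisting of $\vartheta^{(m)}\mathrm{Id}$ and all $\Gamma_K$ with rational $K$.

Outside $I$ we use the scale $\ell=n^{-1/(2m+1)}$. Split each component of $[0,1]\setminus I$ into *outer cells* with lengths in $[\ell,2\ell]$, numbered away from $I$. Let $U_j$ be the union of $I$ and the outer cells numbered at most $j$. Put
$$j_0=\lceil\ell^{-1}\rceil,\qquad j_1=\lceil\ell^{-3/5}\rceil,\qquad j_2=\lceil\ell^{-2/5}\rceil.$$
For $J\in\mathcal P_I$, formed with $s=m$, let $\delta_J=\sup_{t\in J}\operatorname{dist}(t,\partial I)$.

A sequence of noise vectors, with sample sizes tending to infinity, is called *regular* if it has the following two properties.

**R.1** The following quantities are bounded, the last sum being over outer cells:
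$$\sqrt n\sup|W|,\quad \int_I(Z_n^*)^2,\quad Z_n^*(t_*),\quad h^{-4m}\sum_{J\in\mathcal P_I}\delta_J^{-1/4}\xi_J^2,\quad \frac n{j_l}\sum_{J\subset U_{2j_l}\setminus I}\xi_J^2\ \ (l=0,1,2).$$

**R.2** For each $\Gamma\in\mathcal K$ and each compact interval $J\subset(a,b)$ with rational endpoints,
$$\int_J\zeta_n^\Gamma\to0,\qquad\int_J\zeta_n^\Gamma(\zeta_n^\Gamma)^\top\to\sigma^2|J|\int\Gamma\Gamma^\top.$$

*Lemma 4.1:* A statistic that tends to zero along every regular sequence tends to zero in probability.

*Proof:* The quantities in **R.1** have bounded expectations. This follows from (8) and from Doob's inequality on the ranges $|r|\le2^j$.

By **A.3**, the covariances of the integrands in **R.2** at times $t,t'$ are $O(\exp(-c|t-t'|/h))$. The integrals therefore have variance $O(h)$, and their means converge to the stated limits by (9). Enumerate their differences from these limits as $\Delta_{j,n}$. Then $\Delta_n=\sum_j2^{-j}\min(1,|\Delta_{j,n}|)\to0$ in probability.

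Given $\eta>0$, we can thus find events of probability at least $1-\eta$ on which the quantities in **R.1** have a fixed bound and $\Delta_n\le\eta_n$, where $\eta_n\to0$. Any selection of noise vectors from these events is regular. If the absolute value of the statistic exceeded $\eta$ with probability greater than $\eta$ for infinitely many $n$, some such selection would contradict the hypothesis. ■

Until the final step, we work along a fixed regular sequence. Constants may depend on it.

### C. Localization and convergence of the costate

For small $\delta>0$, let $\chi_\delta(t)=\chi_*(\operatorname{dist}(t,\partial I)/\delta)$ on $I$. Here $\chi_*$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Poincaré's inequality on the two end intervals gives
$$\|\chi_\delta g\|_{H^m(I)}\to0\quad\text{as }\delta\downarrow0,\qquad g\in H_0^m(I). \tag{15}$$
The next lemma shows that the possibly larger error outside $I$ does not spread into $I$.

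*Lemma 4.2:* The following hold:

(1) $\int_I|e|^2\le Ch^{4m}$ and $\int_I\phi|v|^2\le Ch^{2m}$.

(2) For fixed $\delta$,
$$\int_I\chi_\delta|e|^2\le\int_I\chi_\delta\langle e,dW\rangle-\int_I\langle p,[L,\chi_\delta]e\rangle+o(h^{4m}).$$

(3) For $k<m$, both $p^{(k)}(a)$ and $p^{(k)}(b)$ are $o(h^{2m})$.

*Proof:* Put $\mathcal E(U)=n\int_U(|e|^2+\operatorname{dist}(u,\partial\Omega)|p|)$, and note that $\ell^{-1/2}\le h^{-1}\le\ell^{-3/5}$. By (8), (11) and **R.1**,
$$\Big|\int_I\langle e,dW\rangle\Big|\le\tfrac12\int_I|e|^2+Ch^{4m}.$$
On an outer cell, boundedness of $v$ gives $[e]_J\le\|e\|_{L_2(J)}+Cn^{-1/2}$. Thus (10) with $\chi=1$ yields $\mathcal E([0,1])\le C\ell^{-1}$. In particular, $\|e\|_{H^1}\le C$. If $I=[0,1]$, all three assertions already follow from (10) and (11), since $p$ vanishes near both ends.

Otherwise, let $l\in\{1,2\}$. On each side of $I$ that has outer cells, choose a cell $J^*$ of least energy $\mathcal E$ among those numbered in $(j_l,2j_l]$. Let $\mathcal E_l$ be the largest energy of a chosen cell. Take a cutoff $\chi^l$ that equals $1$ on $I$ and up to the chosen cells, and falls to $0$ across them, with $k$-th derivative $O(\ell^{-k})$.

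The chosen cells lie within $O(\ell^{2/5})$ of $I$. By **A.4**, $\|p\|_{L_1(J^*)}\le C\mathcal E_l/n$. By (7),
$$\sup_{J^*}|[L,\chi^l]e|\le C\ell^{-m-1/2}[e]_{J^*}\le C(1+\mathcal E_l)^{1/2}.$$
With (8) and **R.1**, this bounds the contribution of $[0,1]\setminus I$ to the two integrals on the right of (10) by
$$\frac12\int_{[0,1]\setminus I}\chi^l|e|^2+\frac Cn\big(j_l+\mathcal E_l^{3/2}\big). \tag{16}$$
Consequently,
$$\mathcal E(\{\chi^l=1\})\le C\big(h^{-1}+j_l+\mathcal E_l^{3/2}\big).$$
The global bound gives $\mathcal E_1\le C\ell^{-2/5}$, and hence $\mathcal E(U_{j_1})\le C\ell^{-3/5}$. Since $2j_2\le j_1$, it follows that $\mathcal E_2\le C\ell^{-1/5}$. Therefore $j_2+\mathcal E_2^{3/2}=o(h^{-1})$ and $\mathcal E(\{\chi^2=1\})\le Ch^{-1}$. Together with (11), this proves (1). For (2), use (10) and (16) with the cutoff equal to $\chi_\delta$ on $I$ and to $\chi^2$ elsewhere.

For (3), write (5) as $L^*p=dF$, where $dF=dW-e\,d\mu_n$. If $L^*q=dF$ and $q$ has zero Cauchy data at $\tau$, variation of constants and integration by parts give
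$$|q^{(k)}(t)|\le C|t-\tau|^{m-1-k}\operatorname{osc}F,\qquad k<m, \tag{17}$$
with the oscillation taken between $\tau$ and $t$.

Consider an endpoint of $I$ in $(0,1)$. Let $\Lambda$ be the interval from this endpoint to the far end $\tau$ of the cell $J^*$ chosen for $l=2$. By **R.1** and (9),
$$\operatorname{osc}_\Lambda F\le Cn^{-1/2}+|\Lambda|^{1/2}\|e\|_{L_2(\Lambda)}=o(h^{2m}).$$
On $\Lambda$, write $p=q+q_0$ with $q$ as in (17) and $L^*q_0=0$. Scaling and equivalence of norms on $\ker L^*$ bound the Cauchy data of $q_0$ at $\tau$ by
$$C\ell^{-m}\|q_0\|_{L_1(J^*)}\le C\big(\ell^{m+4/5}+\operatorname{osc}_\Lambda F\big)=o(h^{2m}).$$
Hence the derivatives of $q_0$ and $q$ of order less than $m$ are $o(h^{2m})$ throughout $\Lambda$. At an endpoint equal to $0$ or $1$, assertion (3) is immediate. ■

Put $E_n=h^{-2m}e$, $P_n=h^{-2m}p$ and $\widetilde P_n=P_n-h^{-2m}\lambda\widehat u$.

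*Lemma 4.3:* Along a subsequence, there is a nonnegative $\rho\in H_0^m(I)$ such that $E_n$ converges weakly in $L_2(I)$ to $\beta=-L^*(\rho\nu)$, and $P_n^{(k)}\to(\rho\nu)^{(k)}$ uniformly on $I$ for $k<m$.

*Proof:* By Lemma 4.2(1), a subsequence of $E_n$ has a weak limit $\beta$. By **R.1** and (9), $h^{-2m}(F(t)-F(a))\to-\int_a^t\beta$ uniformly. Lemma 4.2(3) and (17) then show that $P_n$ converges in the stated sense to some $P\in H^m_0(I)$ with $L^*P=-\beta$.

Along a further subsequence, $\widehat u\to u$ a.e. on $I$. By (6), $\widetilde P_n$ lies in the normal cone of $\Omega$ at $\widehat u$. Passing to the limit gives $P=\rho\nu$, where $\rho=\langle P,\nu\rangle\ge0$. ■

We keep this subsequence and this $\rho$. It remains to show that $\rho$ minimizes $\Phi$.

### D. Linearization of the boundary value problem

Define the tangential components
$$X_n=T^\top E_n,\qquad Y_n=h^{-m}T^\top P_n.$$
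Lemma 4.2(1) and (7), applied on intervals of length $h$, give $|E_n^{(k)}|\le Ch^{-k-1/2}$ for $k<m$, locally in $(a,b)$. Leibniz' rule and (5) therefore yield
$$h^mX_n^{(m)}=h^{-m}T^\top v+O(h^{1/2}), \tag{18}$$
$$(-h)^mY_n^{(m)}=h^{-2m}T^\top dW-X_n\,d\mu_n+\beta_n. \tag{19}$$
Here $\beta_n=(-D)^m(T^\top P_n)-T^\top L^*P_n$. This expression has order at most $m-1$ and continuous coefficients. By Lemma 4.3 and $T^\top\nu=0$, it converges uniformly to a continuous version of $T^\top\beta$.

We also record the crude local bounds
$$h^k|X_n^{(k)}|\le Ch^{-m}\ \ (k\le m),\qquad h^k|Y_n^{(k)}|\le Ch^{-m}\ \ (k<m). \tag{20}$$
On $\{\rho>0\}$, put $R=T^\top\nabla^2S(\nu)T$ and $K=R/\rho$.

*Proposition 4.1:* Uniformly on compact subsets of $\{\rho>0\}$,
$$h^{-m}v=TKY_n+o(1+|Y_n|),\qquad\langle\nu,LE_n\rangle=-\frac{\langle Y_n,KY_n\rangle}{2\rho}+o(1+|Y_n|^2), \tag{21}$$
and
$$\big(X_n(t)-T(t)^\top\beta(t),\ Y_n(t)\big)=\zeta_n^{\Gamma_{K(t)}}(t)+o\big(1+Z_n^*(t)\big). \tag{22}$$

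*Proof:* By (6), $\widehat u=\nabla S(\widetilde P_n)=\nabla S(\nu+Tz)$, where $z=T^\top\widetilde P_n/\langle\nu,\widetilde P_n\rangle$. Lemma 4.3 and $\lambda=o(h^{4m})$ give
$$z\to0,\qquad h^{-m}z=Y_n/\rho+o(1+|Y_n|).$$
Taylor expansion of $\nabla S$ and of $S$ at $\nu$ gives
$$v=TRz+O(|z|^2),$$
$$\langle\nu+Tz,v\rangle=S(\nu+Tz)-\langle\nu+Tz,u\rangle=\tfrac12\langle z,Rz\rangle+O(|z|^3).$$
Thus $\langle\nu,v\rangle=-\frac12\langle z,Rz\rangle+O(|z|^3)$, and (21) follows.

To prove (22), fix $t$ and consider
$$V(r)=\big(X_n(t+hr)-T(t)^\top\beta(t),\ Y_n(t+hr)\big),\qquad|r|\le h^{-1/2}+1.$$
In the original variable this window shrinks to $t$. Hence (18), (19), (21) and the continuity of $K$ and $T^\top\beta$ give
$$\mathcal A_{K(t)}V=\big(0,\ dZ_{n,t}+X_n(t+hr)(dr-d\widetilde\mu)\big)+o(1+|V|).$$
Here $\widetilde\mu$ is the rescaled design measure, whose mesh and atoms equal $(nh)^{-1}=h^{4m}$.

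Let $\eta$ be a smooth function equal to $1$ for $|r|\le h^{-1/2}$ and falling to $0$ across the next unit interval on each side, with bounded derivatives. Then
$$\eta V=\Psi_{K(t)}*\mathcal A_{K(t)}(\eta V).$$
We estimate this identity in the norm $\|g\|_w=\sup|g|/w$, where
$$w(r)=1+|r|+h^{-m-1}\exp\big(c(|r|-h^{-1/2})/2\big)$$
and $c$ is the decay rate of $\Psi_{K(t)}$. Since $w(r')\le C\exp(c|r-r'|/2)\,w(r)$, convolution with $\Psi_{K(t)}$ is uniformly bounded in this norm.

By (20), the terms containing derivatives of $\eta$ have norm $O(h)$. By (9) and (20), the term containing $dr-d\widetilde\mu$ contributes $O(h^{3m})$. Therefore
$$\big\|\eta V-\Gamma_{K(t)}*(\eta\,dZ_{n,t})\big\|_w=o\big(1+\|\eta V\|_w\big).$$
Integration by parts bounds the norm of the convolution on the left by $CZ_n^*(t)$. Since $\|\eta V\|_w$ is finite, it is at most $C(1+Z_n^*(t))$. Now evaluate at $r=0$, where $w(0)\to1$. Removing $\eta$ from the convolution costs $o(Z_n^*(t))$ by (14). All bounds are locally uniform in $t$, which proves (22). ■

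*Corollary 4.2:* When integrated against continuous functions with compact support in $\{\rho>0\}$,
$$\langle\nu,LE_n\rangle\to-\frac{\kappa}{4m}\rho^{-1-\frac1{2m}},\qquad|X_n|^2\to|T^\top\beta|^2+\frac{2m-1}{2m}\kappa\rho^{-\frac1{2m}}. \tag{23}$$

*Proof:* By **R.1**, the remainder in (22) tends to zero locally in $L_2$. Approximate $K(t)$ uniformly by step functions with rational values and break points. By (14), this changes the main term of (22) by an arbitrarily small multiple of $Z_n^*$. On each step, apply **R.2** and (13), and then use (21). ■

### E. Identification of the limit

*Proposition 4.2:* The function $\rho$ is positive on $(a,b)$ and is the unique minimizer of $\Phi$. Furthermore,
$$\int_I\kappa\rho^{-\frac1{2m}}=4m\int_I|\beta|^2, \tag{24}$$
$\beta$ is continuous on $(a,b)$, and $\langle\nu,E_n\rangle\to\langle\nu,\beta\rangle$ locally uniformly there.

*Proof:* By (2), $\langle\nu,LE_n\rangle\le0$ and
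$$ch^{-2m}\int_I\phi|v|^2\le\int_I\phi\,|\langle\nu,LE_n\rangle|=-\int_I\langle L^*(\phi\nu),E_n\rangle\le C. \tag{25}$$

*Step 1: $\rho$ is not identically zero.* Suppose that it is. Then $\beta=0$, so (25) gives $h^{-m}v\to0$ locally in $L_2$. By (6) and the Lipschitz continuity of $\mathbf n$, we have $|T^\top\widetilde P_n|\le C|\widetilde P_n||v|$. Hence $Y_n\to0$ locally in $L_2$. By (18), the same is true of $h^mX_n^{(m)}$.

Convolve (19) with $h^{-1}\vartheta^{(m)}(\cdot/h)$. The left side becomes $\pm h^{-1}\vartheta^{(2m)}(\cdot/h)*Y_n$. By (9) and (20), the term $X_n\,d\mu_n$ becomes $h^{-1}\vartheta(\cdot/h)*(h^mX_n^{(m)})+O(h^{3m})$. Both tend to zero locally in $L_2$, as does the term containing $\beta_n$. The remaining term is $\zeta_n^\Gamma$ with $\Gamma=\vartheta^{(m)}\mathrm{Id}$. Its convergence to zero contradicts **R.2**.

*Step 2: $\rho$ is locally Lipschitz.* For a scalar test function $g$,
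$$L^*(g\nu)=(-1)^mg^{(m)}\nu+\sum_{k<m}g^{(k)}b_k,$$
with continuous vector functions $b_k$. By duality,
$$D^m\langle\nu,E_n\rangle=\langle\nu,LE_n\rangle-\sum_{k<m}(-D)^k\langle b_k,E_n\rangle. \tag{26}$$
Integrate $m$ times on a compact subinterval of $(a,b)$. By (25) and the $L_2$ bound on $E_n$, the resulting integrals are uniformly bounded. The polynomial of integration is then bounded in $L_2$, and hence uniformly. Thus $\langle\nu,\beta\rangle$ is locally bounded. It differs from $\pm\rho^{(m)}$ by a continuous function, so $\rho$ is locally Lipschitz.

*Step 3: positivity.* By (23) and (25),
$$\int_{\{\rho>0\}}\phi\,\kappa\,\rho^{-1-\frac1{2m}}<\infty.$$
If a component of $\{\rho>0\}$ had an endpoint $\tau\in(a,b)$, then $\rho(t)\le C|t-\tau|$ near $\tau$, and this integral would diverge. Together with Step 1, this gives $\rho>0$ on $(a,b)$.

Now (23) holds on all of $(a,b)$. The functions $\langle\nu,LE_n\rangle$ have one sign and their limit has no atoms, so their primitives converge locally uniformly. The primitives of $\langle b_k,E_n\rangle$ converge uniformly by weak convergence in $L_2$. After integrating (26), the polynomial of integration converges as well, since $\langle\nu,E_n\rangle$ converges weakly. Hence $\langle\nu,E_n\rangle\to\langle\nu,\beta\rangle$ locally uniformly. As $T^\top\beta$ is continuous, so is $\beta$.

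*Step 4: minimality.* Passing to the limit in $\int g\langle\nu,LE_n\rangle=\int\langle L^*(g\nu),E_n\rangle$ gives
$$\int_I\langle L^*(g\nu),L^*(\rho\nu)\rangle=\frac1{4m}\int_I\kappa\rho^{-1-\frac1{2m}}g \tag{27}$$
for $g\in H^m$ with compact support in $(a,b)$. For any nonnegative $g\in H_0^m(I)$, apply this to $(1-\chi_\delta)g$. By (15) and monotone convergence, (27) holds for $g$ itself. Taking $g=\rho$ gives (24).

Finally, (27) and the convexity of $x\mapsto x^{-1/(2m)}$ imply
$$\Phi(g)-\Phi(\rho)\ge\int_I|L^*((g-\rho)\nu)|^2.$$
Since $L^*$ is injective on $H_0^m(I)$, the minimizer is unique. ■

*Proof of Theorem 4.1:* Regular sequences exist by the proof of Lemma 4.1. Proposition 4.2 therefore establishes the assertions about the minimizer. By uniqueness, every subsequential limit in Lemma 4.3 is the same deterministic function. The convergence statements above thus hold along every regular sequence, and Lemma 4.1 gives (i).

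For (ii), Proposition 4.2 and (23) give
$$\int_I(1-\chi_\delta)|E_n|^2\to\int_I(1-\chi_\delta)\Big(|\beta|^2+\frac{2m-1}{2m}\kappa\rho^{-\frac1{2m}}\Big).$$
It remains to exclude concentration at the ends of $I$. Cells meeting the support of $\chi_\delta$ eventually have $\delta_J\le3\delta$. By (8), (11) and **R.1**,
$$h^{-4m}\Big|\int_I\chi_\delta\langle e,dW\rangle\Big|\le C\Big(h^{-4m}\sum_{\delta_J\le3\delta}\xi_J^2\Big)^{1/2}\le C\delta^{1/8}.$$
The operator $[L,\chi_\delta]$ has order at most $m-1$, and its coefficients have compact support in $(a,b)$. Integrating by parts in Lemma 4.2(2) and using Lemma 4.3, we obtain
$$\limsup_n\int_I\chi_\delta|E_n|^2\le C\delta^{1/8}+\|\beta\|_{L_2(I)}\,\big\|\chi_\delta L^*(\rho\nu)-L^*(\chi_\delta\rho\nu)\big\|_{L_2(I)}.$$
By (15), the right side tends to zero with $\delta$. Therefore (24) gives
$$\int_I|E_n|^2\to(4m-1)\int_I|\beta|^2,\qquad\Phi(\rho)=(4m+1)\int_I|\beta|^2.$$
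Lemma 4.1 yields convergence in probability. If $I=[0,1]$, the proof of Theorem 3.1 bounds the second moment of $\|E_n\|^2$, which gives convergence in mean.

For (iii), write $\zeta_n^{\Gamma_{K(t_*)}}(t_*)=(\zeta_n',\zeta_n'')$. The matrix $K(t_*)$ is now deterministic. By (21), (22), Proposition 4.2 and Lemma 4.1, at the point $t_*$,
$$E_n=\beta+T\zeta_n'+o_P(1),\qquad h^{-m}v=TK\zeta_n''+o_P(1).$$
The vector $(\zeta_n',\zeta_n'')$ is a weighted sum of independent errors, with weights uniformly $O((nh)^{-1/2})$. Lyapunov's theorem gives a centered Gaussian limit whose diagonal covariance blocks are $\sigma^2$ times those in (13). Since $TKT^\top=Q$, both limits in (iii) follow. ■

*Remark 4.1:* Curvature is what couples the normal and tangential directions. If $\Omega$ is a box and $L=D^m$, problem (3) separates by coordinates, and saturation of one input does not affect the estimate of another. Theorem 4.1 does not cover arcs that leave $\partial\Omega$ continuously or that end in a jump to another boundary point. The rate for a saturated control with such jumps is given by Theorem 3.1.
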